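# A SHORT PROOF OF THE ERROR ASYMPTOTICS FOR WAVELET ESTIMATES OF PIECEWISE SMOOTH CURVES UNDER GEOMETRIC STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Patil (2001) gave expansions and bounds for the integrated squared error of thresholded wavelet density and regression estimators. Their setting is a geometrically strongly mixing series with bounded responses and bounded conditional densities. We give a short proof of their theorem whose only input from mixing theory is the covariance inequality for bounded random variables. The printed statement needs three corrections, each justified here by a counterexample. Jumps contribute a truncation term, the lower bounds require a nonzero leading bias, and the ratio estimator needs a denominator that stays positive, as it does when the design density is continuous.

*Key words and phrases:* Covariance inequality, hard thresholding, integrated squared error, piecewise smoothness, strong mixing, wavelet.

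## 1. Introduction

A time series that switches between regimes can have a regression function with jumps. Thresholded wavelet estimators suit such functions, because a jump affects only a bounded number of coefficients at each resolution level.

For independent data, Hall and Patil (1995) showed that the mean integrated squared error of a wavelet density estimator has the usual variance plus squared bias form, even when the density is only piecewise smooth. Theorem 3.1 of Truong and Patil (2001), henceforth TP, carries this over to strongly mixing series and to regression. Related formulae have since been obtained for truncated data; see Niu and Liang (2011). Gannaz and Wintenberger (2010) and Chesneau (2013) treat other dependent models, but obtain convergence rates rather than expansions with exact constants.

The proof in TP divides the error into four sums, and divides the two that involve the threshold further. It invokes a Bernstein inequality for mixing sequences three times, together with a moment lemma from earlier work and a case analysis of fourth moments. Piecewise smooth curves and uniform consistency are treated by separate arguments. We know of no simpler published proof of that theorem.

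Our proof works on the single event that every empirical coefficient lies within half a threshold of its mean. On this event thresholding is a deterministic matter. One elementary inequality, (5.9) below, gives the expansions, the lower bounds, the effect of jumps and uniform consistency. Two probabilistic estimates remain: the probability of the event, and the concentration of one quadratic form. We derive both from the covariance inequality for bounded variables.

The individual devices are known. Studying thresholding under a uniform bound on the noise is due to Donoho (1995) and Donoho *et al.* (1995). Rio ((2017), Chapter 1) uses random signs to sum covariances in density estimation. Alternating blocks go back to Bernstein (1927), and sorting fourth moments by their time gaps is standard for dependent U-statistics (Yoshihara (1976)). Our contribution is to combine them into a short and complete proof.

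The theorem of TP is not true exactly as printed. We prove all five of its parts, with the three corrections named in the abstract and listed in Remark 1.

Section 2 defines the estimators and Section 3 states the theorem. Section 4 gives the counterexamples. The theorem is proved in Section 5, and the estimates used there are proved in the Appendix.

## 2. Wavelet based estimates

### 2.1 *Stationary time series and strong mixing*

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $\mathbb R^2$, and observed for $1\le i\le n$. Write $\mathcal F_j$ and $\mathcal F^j$ for the $\sigma$-fields generated by the pairs with $i\le j$ and with $i\ge j$. The strong mixing coefficients are

$$\alpha(u)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0,\ B\in\mathcal F^u\}.$$

We use the following inequality of Ibragimov (1962); see also Hall and Heyde ((1980), Appendix III). If $\xi$ is $\mathcal F_j$-measurable, $\eta$ is $\mathcal F^{j+u}$-measurable, $|\xi|\le K_1$ and $|\eta|\le K_2$, then

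$$|\operatorname{cov}(\xi,\eta)|\le 4K_1K_2\,\alpha(u).\tag{2.1}$$

### 2.2 *Wavelets*

Let $\phi$ and $\psi$ be bounded father and mother wavelets that vanish outside $[-v,v]$. For $p>0$ and $p_k=2^kp$, the functions

$$\phi_\ell(x)=p^{1/2}\phi(px-\ell),\qquad \psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx-\ell),\qquad k\ge0,\ \ell\in\mathbb Z,$$

form an orthonormal basis of $L^2(\mathbb R)$. We fix $r\ge1$, assume that $\int x^j\psi(x)\,dx=0$ for $0\le j<r$, and put

$$\kappa=\frac1{r!}\int x^r\psi(x)\,dx,\qquad \kappa_*=\frac{\kappa^2}{1-2^{-2r}}.$$

See Daubechies (1992) for constructions.

### 2.3 *Wavelet-based density and regression estimators*

Let $f$ be the density of $X_0$, and define

$$\mu(x)=E(Y_0\mid X_0=x),\qquad g=\mu f,\qquad h(x)=E(Y_0^2\mid X_0=x)f(x).$$

The coefficients $b_\ell=\int g\phi_\ell$ and $b_{k\ell}=\int g\psi_{k\ell}$ are the means of

$$\hat b_\ell=n^{-1}\sum_{i=1}^nY_i\phi_\ell(X_i),\qquad \hat b_{k\ell}=n^{-1}\sum_{i=1}^nY_i\psi_{k\ell}(X_i).$$

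Given a threshold $\delta$ and a truncation level $q\ge1$, set

$$\hat g=\sum_\ell\hat b_\ell\phi_\ell+\sum_{k<q}\sum_\ell\hat b_{k\ell}I(|\hat b_{k\ell}|>\delta)\psi_{k\ell},\qquad g_q=\sum_\ell b_\ell\phi_\ell+\sum_{k<q}\sum_\ell b_{k\ell}\psi_{k\ell}.$$

Taking $Y_i\equiv1$ defines $\hat f$ and $f_q$. The regression estimator is $\hat\mu=\hat g/\hat f$, with $\hat\mu=0$ where $\hat f=0$.

## 3. Main results

Let $U\subset\mathbb R$ be open and let $Q\subset U$ be compact. Each condition below is implied by the condition with the same number in TP.

CONDITION 3.1. Outside a finite set, $f^{(r)}$ exists and is bounded.

CONDITION 3.2. For all $j\ge1$, the conditional density of $X_j$ given $X_0$ exists and is at most $M_2$.

CONDITION 3.3. The mixing coefficients satisfy $\alpha(u)\le M_3\rho^u$, where $0<\rho<1$.

CONDITION 3.4. On $U$, outside a finite set, $g^{(r)}$ exists and is bounded.

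CONDITION 3.5. On $U$ we have $f\ge M_1^{-1}>0$.

CONDITION 3.6. For some $M\ge1$, $|Y_0|\le M$.

A *break point* of a function is a point having no neighbourhood on which the function has a bounded $r$-th derivative. Put

$$a_n=n^{-1}p+p^{-2r},$$

and note that $a_n\ge n^{-2r/(2r+1)}$ for every $p$. In the theorem, $\tau_n=p_q^{-1}$ if the function concerned has a break point in the range of integration, and $\tau_n=0$ otherwise. That function is $f$ in (i), $g$ in (iii), and either of them in (v).

**THEOREM 3.1.** *Assume Conditions 3.1–3.6. There is a constant $C_0$, depending only on $\phi,\psi,M,M_2,M_3$ and $\rho$, such that the following hold whenever, for some $\epsilon>0$,*

$$p\to\infty,\qquad p_q\delta^2=O(n^{-\epsilon}),\qquad \delta\ge C_0(n^{-1}\log n)^{1/2}.\tag{3.1}$$

(i) *If $p^{2r+1}\delta^2\to\infty$ and $\int (f^{(r)})^2<\infty$, then*

$$E\left|\int(\hat f-f)^2-\left\{n^{-1}p+\kappa_*p^{-2r}\int (f^{(r)})^2\right\}\right|=o(a_n)+O(\tau_n).$$

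(ii) *If $p^{2r+1}\delta^2=O(1)$, $\kappa\ne0$ and $\int (f^{(r)})^2>0$, then*

$$\delta^{4r/(2r+1)}=O\left\{\int E(\hat f-f)^2\right\}.$$

(iii) *If $p^{2r+1}\delta^2\to\infty$, then, with $\sigma_p^2=p\int_Qh$,*

$$E\left|\int_Q(\hat g-g)^2-\left\{n^{-1}\sigma_p^2+\kappa_*p^{-2r}\int_Q (g^{(r)})^2\right\}\right|=o(a_n)+O(\tau_n).$$

*For $Q=[0,1]$ one may equally take $\sigma_p^2=\sum_{0\le\ell\le p}\operatorname{var}\{Y_0\phi_\ell(X_0)\}$.*

(iv) *If $p^{2r+1}\delta^2=O(1)$, $\kappa\ne0$ and $\int_J (g^{(r)})^2>0$ for some interval $J\subset Q$, then*

$$\delta^{4r/(2r+1)}=O\left\{\int_QE(\hat g-g)^2\right\}.$$

(v) *Suppose that $f$ is continuous at every point of $Q$ or, more generally, that there is $c>0$ with $f_q\ge c$ a.e. on $Q$ for all large $n$. Then*

$$\int_Q(\hat\mu-\mu)^2=O_p(a_n+\tau_n).$$

*Without this assumption, $\tilde\mu=\max\{-M,\min(M,\hat\mu)\}$ satisfies $E\int_Q(\tilde\mu-\mu)^2=O(a_n+\tau_n)$. Both rates are $n^{-2r/(2r+1)}$ if $p\asymp n^{1/(2r+1)}$ and $\tau_n=O(n^{-2r/(2r+1)})$.*

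*Remark 1.* The three corrections to the printed theorem are as follows.

(a) TP omit $\tau_n$. Their proof of the piecewise smooth case uses the condition $p_q^{-1}=o(n^{-2r/(2r+1)})$, which is not among their hypotheses. Under that condition, or in the absence of break points, $\tau_n=o(a_n)$ and our error terms are exactly theirs.

(b) TP do not require $\kappa\ne0$ in (ii) and (iv), or $\int(f^{(r)})^2>0$ in (ii).

(c) In (v), TP allow arbitrary jumps of $f$ for the estimator $\hat\mu$.

*Remark 2.* Three further points are implicit in TP. The constant in the threshold is chosen sufficiently large in their Subsection A.3. Their formula in (i) presupposes that $\int(f^{(r)})^2$ is finite. Their $\sigma_p^2$ refers to $Q=[0,1]$, the case treated in their proof.

*Remark 3.* Several assumptions of TP are not needed: monotone tails of $f$, piecewise continuity of $f^{(r)}$, the limits $q\to\infty$ and $p_q^{2r+1}\delta^2\to\infty$, and the restrictions on $r$ and $\epsilon$ in (v).

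## 4. Examples and some concluding remarks

The following examples satisfy the printed hypotheses of TP, and show that none of (a)–(c) can simply be dropped. They are not used in the proof.

The observations are independent, $U=(-2,2)$, $Q=[-1,1]$, and $\delta=C(n^{-1}\log n)^{1/2}$ with any fixed $C\ge C_0$. We take $r\ge2$ and a Lipschitz Daubechies pair with at least $r$ vanishing moments. Write $\Theta(x)=I(x\ge0)$.

*Example 1 (truncation).* Take $p=n^{1/(2r+1)}$ and $q=\lceil\log\log n\rceil$. Then (3.1) holds for every $\epsilon<2r/(2r+1)$, and $a_n=o(p_q^{-1})$.

The squared coefficients of $\Theta$ at level $k$ sum to $\beta/p_k$, where $\beta=\sum_\ell\{\int_0^\infty\psi(x-\ell)\,dx\}^2$. We have $\beta>0$, since otherwise the indicator of $[0,2)$ would agree a.e. near $0$ with a finite combination of the continuous functions $\phi_\ell$. Suppose that $g-\Theta/4$ is constant on $U$. As $\hat g$ has no terms of level $q$, Bessel's inequality gives, for large $n$,

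$$\int_Q(\hat g-g)^2\ge\beta/(16p_q)\gg a_n.\tag{4.1}$$

The choice $f=(1+2\Theta)/8$ on $U$ and $Y_i\equiv1$ therefore contradicts (i) and (iii) without $\tau_n$.

For (v), let $X_i$ be uniform on $U$ and $Y_i=\Theta(X_i)$. By (5.11) and (5.12) below, $\int_Q(\hat f-f)^2=O_p(a_n)$ and $\hat f\to1/4$ uniformly on $Q$ in probability. If $\int_Q(\hat\mu-\mu)^2$ were $O_p(a_n)$, identity (5.13) would contradict (4.1).

*Example 2 (vanishing bias).* Take $p=\delta^{-2/(2r+1)}$ and $p_q\asymp n^\lambda$, where $2r/(2r+1)<\lambda<1$. Both $p/n$ and $p_q^{-1}$ are of smaller order than $p^{-2r}=\delta^{4r/(2r+1)}$. If $f$ is uniform on $U$, (5.11) gives $E\int(\hat f-f)^2=o(\delta^{4r/(2r+1)})$, contrary to the printed form of (ii). If $\psi$ has more than $r$ vanishing moments, then $\kappa=0$, and (5.11) contradicts the printed forms of (ii) and (iv) in the same way.

*Example 3 (a zero of the denominator).* Let

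$$G(x)=\sum_\ell\phi(x-\ell)\int_0^\infty\phi(y-\ell)\,dy.$$

This function takes a value outside $[0,1]$. That is the wavelet Gibbs phenomenon, and we recall the moment argument found in Han ((2018), Theorem 2.5). The translates of $\phi$ reproduce $1$ and $x$. Hence $G-\Theta$ has compact support and, being orthogonal to these translates, satisfies $\int x(G-\Theta)=0$. If $0\le G\le1$, the integrand is nonpositive, so $G=\Theta$ a.e. This contradicts the continuity of $G$.

Suppose that $G$ takes a negative value; otherwise use $1-G$ and $1-\Theta$. Choose $0<c<-\min G$. Let $f$ be proportional to $c+\Theta$ on $U$ and zero elsewhere, and let $Y_i=1/f(X_i)$. For large $n$, on $Q$, we have $g_q=1$, while $f_q(x)$ is a fixed positive multiple of $c+G(p_qx)$.

By (5.12), with probability tending to one, $\hat g\ge1/2$ on $Q$ and the Lipschitz function $\hat f$ changes sign there. Then $\int_Q(\hat\mu-\mu)^2=\infty$. This happens for every choice of parameters satisfying (3.1).

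Thus jumps in $\mu$ do no harm to the rate when enough levels are retained. Large jumps in the design density call for a modified estimator such as $\tilde\mu$.

## 5. Proof of Theorem 3.1

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $k$ or $\ell$. By (3.1), $p_q=O(n^{1-\epsilon})$, so $p_q\le n$ and $q=O(\log n)$. Condition 3.2 gives $f\le M_2$, so $g$ and $h$ are bounded and integrable.

**Reduction.** Density estimation is the case $Y_i\equiv1$, in which $g=h=f$. For assertions on $Q$, replace $Y_i$ by $\chi(X_i)Y_i$. Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ near $Q$, and the support of $\chi$ is a compact subset of $U$ containing no break point outside $Q$. Since $p\to\infty$, this eventually changes none of $g,h,g_q,\hat g$ on $Q$.

Part (ii) follows from (iv) with $Y_i\equiv1$, $U=\mathbb R$ and $Q$ a suitable interval, because Condition 3.5 is used only in (v). In all cases we may therefore assume that $g^{(r)}$ exists outside a finite set $\mathcal X$ and is bounded and square integrable on $\mathbb R$. Moreover, $\tau_n=p_q^{-1}$ unless $\mathcal X$ is empty.

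**Basic estimates.** Call $\Delta_{k\ell}=[(\ell-v)/p_k,(\ell+v)/p_k]$ the *cell* of $\psi_{k\ell}$, and $\Delta_{0\ell}$ the cell of $\phi_\ell$. A point lies in at most $2v+1$ cells of each level, so

$$\sum_\ell|\phi_\ell(x)|\le Cp^{1/2},\qquad\sum_\ell|\psi_{k\ell}(x)|\le Cp_k^{1/2}.\tag{5.1}$$

Call $(k,\ell)$ *singular* if its cell meets $\mathcal X$, and *regular* otherwise. Each level has a bounded number of singular indices. Let

$$\Omega=\{|\hat b_\ell-b_\ell|\le\delta/2\ \text{ and }\ |\hat b_{k\ell}-b_{k\ell}|\le\delta/2\ \text{ for all }\ell\text{ and all }k<q\},$$

and put $s_\ell^2=\operatorname{var}\{Y_0\phi_\ell(X_0)\}$, so that $s_\ell^2\le C$.

The Appendix proves the following four estimates. First,

$$\sup_\ell E(\hat b_\ell-b_\ell)^2\le C/n,\qquad P(\Omega^c)\le n^{-2}.\tag{5.2}$$

Second, uniformly over sets $L\subset\mathbb Z$,

$$E\Big|\sum_{\ell\in L}(\hat b_\ell-b_\ell)^2-n^{-1}\sum_{\ell\in L}s_\ell^2\Big|=o(a_n).\tag{5.3}$$

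Third,

$$|b_{k\ell}|\le Cp_k^{-1/2}\ \text{ for all }(k,\ell),\qquad|b_{k\ell}|\le C_1p_k^{-r-1/2}\ \text{ for regular }(k,\ell).\tag{5.4}$$

Fourth, for each interval $J$, including $J=\mathbb R$, and uniformly in $k\ge0$,

$$p_k^{2r}\sum_{\ell:\,\Delta_{k\ell}\subset J\setminus\mathcal X}b_{k\ell}^2\to\kappa^2\int_J(g^{(r)})^2,\qquad p^{-1}\sum_{\ell:\,\Delta_{0\ell}\subset J}s_\ell^2\to\int_Jh.\tag{5.5}$$

**The leading term.** Define

$$F=\sum_\ell(\hat b_\ell-b_\ell)\phi_\ell-\sum_{\text{regular}}b_{k\ell}\psi_{k\ell},\qquad A(D)=\int_D\{n^{-1}ph+\kappa_*p^{-2r}(g^{(r)})^2\}.$$

By (5.1), (5.2) and (5.4),

$$\sup_xEF(x)^2\le Ca_n,\tag{5.6}$$

and the same bound holds for every subseries of $F$. We claim that, for $D=\mathbb R$ and for each compact $D$,

$$E\Big|\int_DF^2-A(D)\Big|=o(a_n).\tag{5.7}$$

Suppose first that $D$ is an interval, and let $F_D$ be the subseries of terms whose cells lie in $D$. It vanishes outside $D$, and equals $F$ on $D$ except within $2v/p$ of the endpoints. So (5.6) gives $E|\int_DF^2-\int F_D^2|\le Ca_n/p$. By Parseval's identity, $\int F_D^2$ is the sum of its squared coefficients. Now (5.7) follows from (5.3), (5.5) and $\sum_kp_k^{-2r}=p^{-2r}/(1-2^{-2r})$.

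By addition, (5.7) holds for finite disjoint unions of intervals. Any compact $D$ lies in such a union $D'$ with Lebesgue measure $|D'\setminus D|$ as small as we please. Both $E\int_{D'\setminus D}F^2$ and $A(D'\setminus D)$ are at most $Ca_n|D'\setminus D|$. This proves (5.7).

**Thresholding.** Write

$$\hat g-g=\sum_\ell(\hat b_\ell-b_\ell)\phi_\ell+\sum_{k,\ell}e_{k\ell}\psi_{k\ell}.\tag{5.8}$$

For $k\ge q$ we have $e_{k\ell}=-b_{k\ell}$. For $k<q$, on $\Omega$,

$$|e_{k\ell}|\le\min(|b_{k\ell}|,\,3\delta/2),\qquad\text{and}\qquad e_{k\ell}=-b_{k\ell}\ \text{ if }\ |b_{k\ell}|\le\delta/2.\tag{5.9}$$

Indeed, a discarded coefficient has $e_{k\ell}=-b_{k\ell}$ and $|b_{k\ell}|\le3\delta/2$. A retained one has $|e_{k\ell}|\le\delta/2<|b_{k\ell}|$.

Let $R=\sum_{\text{singular}}e_{k\ell}\psi_{k\ell}$, which is zero if $\mathcal X$ is empty. On $\Omega$, (5.4) and (5.9) give $\int R^2\le C(q\delta^2+p_q^{-1})$. Since $q\delta^2=O(qn^{-\epsilon}p_q^{-1})$, it follows that

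$$\int R^2\le C\tau_n\quad\text{on }\Omega.\tag{5.10}$$

The complement of $\Omega$ is negligible. By (5.1), the absolute values of the empirical coefficients at level $k$ sum to at most $Cp_k^{1/2}$. So $\int(\hat g-g)^2$ and $\int F^2$ never exceed $Cp_q\le Cn$. By (5.2), their expectations over $\Omega^c$ are $O(n^{-1})=o(a_n)$.

On $\Omega$, Parseval's identity and (5.9) give $\int(\hat g-g)^2\le\int F^2+\int R^2$. Hence, under (3.1) alone,

$$E\int(\hat g-g)^2\le A(\mathbb R)+o(a_n)+C\tau_n=O(a_n+\tau_n).\tag{5.11}$$

Also, by (5.1) and (5.9),

$$\sup_x|\hat g(x)-g_q(x)|\le C\delta\Big(p^{1/2}+\sum_{k<q}p_k^{1/2}\Big)\le C\delta p_q^{1/2}\to0\quad\text{on }\Omega.\tag{5.12}$$

**Proof of (i) and (iii).** Since $p^{2r+1}\delta^2\to\infty$, (5.4) shows that every regular coefficient satisfies $|b_{k\ell}|\le\delta/2$. By (5.8) and (5.9), $\hat g-g=F+R$ on $\Omega$. The function $R$ vanishes outside the set $\mathcal N$ of points within $2v/p$ of $\mathcal X$. Thus, on $\Omega$,

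$$\Big|\int_D(\hat g-g)^2-\int_DF^2\Big|\le\int_{\mathcal N}(2|FR|+R^2)\le\int_{\mathcal N}F^2+C\tau_n.$$

By (5.6), $E\int_{\mathcal N}F^2\le Ca_n/p$. Now (5.7) gives (i) with $D=\mathbb R$ and (iii) with $D=Q$. For $Q=[0,1]$, the two versions of $\sigma_p^2$ differ by $o(p)$, by (5.5) and $s_\ell^2\le C$.

**Proof of (iv), and hence of (ii).** Let $k\ge0$ be the least integer with $C_1p_k^{-r-1/2}\le\delta/2$. Its minimality and the hypothesis on $p$ give $p_k=O(\delta^{-2/(2r+1)})$. On $\Omega$, all regular indices of this level have $e_{k\ell}=-b_{k\ell}$, whether or not $k<q$. By Bessel's inequality and (5.5), on $\Omega$,

$$\int_Q(\hat g-g)^2\ge\sum_{\ell:\,\Delta_{k\ell}\subset J\setminus\mathcal X}b_{k\ell}^2\sim\kappa^2p_k^{-2r}\int_J(g^{(r)})^2.$$

The right side is at least a positive multiple of $\delta^{4r/(2r+1)}$, and $P(\Omega)\to1$.

**Proof of (v).** If $f$ is continuous at every point of $Q$, then $\chi f$ is Lipschitz. Since $\int\psi=0$, all its coefficients at level $k$ are $O(p_k^{-3/2})$. By (5.1), $|f_q-f|\le C/p_q$ a.e. on $Q$. In view of Condition 3.5, the first assumption of (v) therefore implies the second.

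Under the second assumption, (5.12) shows that $\hat f\ge c/2$ a.e. on $Q$ with probability tending to one. Wherever $\hat f\ne0$,

$$\hat f\,(\hat\mu-\mu)=(\hat g-g)-\mu(\hat f-f).\tag{5.13}$$

Since $|\mu|\le M$, applying (5.11) to both $\hat g$ and $\hat f$ gives the bound for $\hat\mu$.

For $\tilde\mu$, use $|\tilde\mu-\mu|\le|\hat\mu-\mu|$ and (5.13) where $\hat f\ge f/2$. Elsewhere on $Q$ we have $|\tilde\mu-\mu|\le2M\le4MM_1|\hat f-f|$. So $|\tilde\mu-\mu|\le C(|\hat g-g|+|\hat f-f|)$ on $Q$, and (5.11) applies again. ∎

## Appendix

We first extend (2.1) to sequences, and then prove (5.2)–(5.5). Put $m=\lceil\log^3n\rceil$.

### A.1 *A covariance inequality for sequences*

Suppose that the $\xi_\ell$ are $\mathcal F_j$-measurable, the $\eta_\ell$ are $\mathcal F^{j+u}$-measurable, $\sum|\xi_\ell|\le K_1$ and $\sum|\eta_\ell|\le K_2$. Then

$$\sum_\ell|\operatorname{cov}(\xi_\ell,\eta_\ell)|\le4K_1K_2\,\alpha(u).\tag{A.1}$$

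It suffices to treat finite sums. After changing the signs of some $\xi_\ell$, we may assume that each covariance is nonnegative. Apply (2.1) to $\sum\varepsilon_\ell\xi_\ell$ and $\sum\varepsilon_\ell\eta_\ell$, and average over all choices $\varepsilon_\ell=\pm1$. The cross terms cancel, leaving (A.1).

### A.2 *Proof of* (5.2)

Fix one family of basis functions: either $\theta_\ell=\phi_\ell$ and $w=p$, or $\theta_\ell=\psi_{k\ell}$ and $w=p_k$ for some $k<q$. Set

$$Z_{i\ell}=Y_i\theta_\ell(X_i)-E\{Y_0\theta_\ell(X_0)\},\qquad\gamma_\ell=\sum_{j\in\mathbb Z}|EZ_{0\ell}Z_{j\ell}|.$$

By (5.1), $\sum_\ell|Z_{i\ell}|\le Cw^{1/2}$.

*Variances.* Let $\pi_\ell$ be the probability that $X_0$ lies in the cell of $\theta_\ell$. Then $\pi_\ell\le C/w$, $\sum\pi_\ell\le C$ and $EZ_{0\ell}^2\le Cw\pi_\ell$. For $j\ne0$, Condition 3.2 shows that $X_0$ and $X_j$ both lie in that cell with probability at most $C\pi_\ell/w$. Hence $|EZ_{0\ell}Z_{j\ell}|\le C\pi_\ell$.

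The lags $|j|\le w$ thus contribute at most $Cw\pi_\ell$ to $\gamma_\ell$. By (A.1), the remaining lags contribute at most $Cw\sum_{j>w}\alpha(j)\le C$ to $\sum_\ell\gamma_\ell$. Therefore

$$\sup_\ell\gamma_\ell\le C,\qquad\sum_\ell\gamma_\ell\le Cw.\tag{A.2}$$

A sum of $Z_{i\ell}$ over $u$ consecutive times has variance at most $u\gamma_\ell$. This proves the first part of (5.2).

*Comparison with independent blocks.* Let $d=2\lceil\log n\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $W_{1\ell},\dots,W_{N\ell}$ be the sums of $Z_{i\ell}$ over the odd-numbered blocks, so that $\sum_\ell|W_{j\ell}|\le K=Cmw^{1/2}$. Put $S_\ell=\sum_jW_{j\ell}$. Let $S_\ell^*$ be the corresponding sum of independent variables with the same marginal laws.

Expand $S_\ell^d$ into $N^d$ monomials. Each is a product $T_{1\ell}\cdots T_{u\ell}$, $u\le d$, of positive powers of distinct block sums, listed in time order. We have

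$$E\prod_jT_{j\ell}-\prod_jET_{j\ell}=\sum_{j<u}\Big(\prod_{i<j}ET_{i\ell}\Big)\operatorname{cov}\Big(T_{j\ell},\prod_{i>j}T_{i\ell}\Big).$$

By (A.1), the absolute values of these differences sum over $\ell$ to at most $4dK^d\alpha(m)$. Hence

$$\sum_\ell|ES_\ell^d-E(S_\ell^*)^d|\le4d(NK)^d\alpha(m)\le1,\tag{A.3}$$

because $(NK)^d\le\exp(C\log^2n)$ and $\alpha(m)\le M_3\rho^{\log^3n}$.

*Moments.* Put $t=(d/n)^{1/2}$. Since $w\le p_q=O(n^{1-\epsilon})$, we have $tK\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$E\exp(\pm tS_\ell^*)\le\exp(t^2n\gamma_\ell)=\exp(d\gamma_\ell).$$

As $d$ is even, $x^d\le d!(\cosh x-1)$. So, by (A.2),

$$E(S_\ell^*)^d\le d!\,t^{-d}(e^{d\gamma_\ell}-1)\le(dn)^{d/2}\,d\gamma_\ell e^{d\gamma_\ell}\le\gamma_\ell(Cdn)^{d/2}.$$

The even-numbered blocks obey the same bounds. Using (A.2), (A.3) and $(x+y)^d\le2^{d-1}(x^d+y^d)$, we obtain

$$\sum_\ell E\Big(\sum_{i=1}^nZ_{i\ell}\Big)^d\le w(C_2dn)^{d/2},$$

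where $C_2$ depends only on $\phi,\psi,M,M_2,M_3$ and $\rho$.

Choose $C_0^2=16e^3C_2$. Since $d\le4\log n$, Markov's inequality gives

$$P\Big(\sup_\ell\Big|n^{-1}\sum_iZ_{i\ell}\Big|>\delta/2\Big)\le w\Big(\frac{4C_2d}{n\delta^2}\Big)^{d/2}\le wn^{-3}.$$

Over all families, the values of $w$ sum to $p+\sum_{k<q}p_k=p_q\le n$. Thus $P(\Omega^c)\le n^{-2}$.

### A.3 *Proof of* (5.3)

Take $\theta_\ell=\phi_\ell$ above, and put $H_{ij}=\sum_{\ell\in L}Z_{i\ell}Z_{j\ell}$. Then $|H_{ij}|\le Cp$ and

$$n^2\sum_{\ell\in L}(\hat b_\ell-b_\ell)^2=\sum_iH_{ii}+\sum_{i\ne j}H_{ij}.$$

The first sum has mean $n\sum_{\ell\in L}s_\ell^2$. By (2.1), its variance is at most $Cnp^2\le Cn^2p$.

For the second sum, note that $|b_\ell|\le Cp^{-1/2}$ and $\sum b_\ell^2\le\int g^2$. Expanding $H_{ij}$ and using (5.1) gives

$$|H_{ij}|\le Cp\,I(|X_i-X_j|\le2v/p)+C.$$

By Condition 3.2, $EH_{ij}^2\le Cp$ for $i\ne j$.

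Now expand $E(\sum_{i\ne j}H_{ij})^2$ into terms $EH_{ij}H_{i'j'}$. Suppose that one index, say $i$, lies more than $m$ before all the other three, or more than $m$ after them. Since $EZ_{i\ell}=0$, (A.1) gives

$$|EH_{ij}H_{i'j'}|=\Big|\sum_{\ell\in L}\operatorname{cov}(Z_{i\ell},Z_{j\ell}H_{i'j'})\Big|\le Cp^2\alpha(m).$$

In every other term the two smallest indices are within $m$ of each other, and so are the two largest. There are at most $Cn^2m^2$ such terms, each at most $Cp$ by the Cauchy–Schwarz inequality. Therefore

$$E\Big(\sum_{i\ne j}H_{ij}\Big)^2\le Cn^4p^2\alpha(m)+Cn^2m^2p\le Cn^2m^2p.$$

The left side of (5.3) is thus at most $C(p/n)^{1/2}(m^2/n)^{1/2}$. This is $o(a_n)$, because $p/n\le a_n$ and $m^2/n=o(a_n)$.

### A.4 *Proof of* (5.4) *and* (5.5)

The first bound in (5.4) follows from $b_{k\ell}=p_k^{-1/2}\int\psi(u)g\{(\ell+u)/p_k\}\,du$. For the second, let

$$\Psi(u)=\frac1{(r-1)!}\int_u^\infty(y-u)^{r-1}\psi(y)\,dy.$$

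By the moment conditions, $\Psi$ vanishes outside $[-v,v]$. Also $\Psi^{(r)}=(-1)^r\psi$ a.e., and $\int\Psi=\kappa$. For regular $(k,\ell)$, integrating by parts $r$ times gives

$$b_{k\ell}=p_k^{-r-1/2}\int\Psi(u)\,g^{(r)}\{(\ell+u)/p_k\}\,du.\tag{A.4}$$

This proves (5.4).

Both limits in (5.5) are instances of one fact. Let $\theta$ be bounded and vanish outside $[-v,v]$, and let $\eta\in L^s(\mathbb R)$, where $s=1$ or $2$. Suppose that $L_w\subset\mathbb Z$ differs from $\{\ell:\ell/w\in J\}$ by a bounded number of elements. Then, as $w\to\infty$,

$$w^{-1}\sum_{\ell\in L_w}\Big[\int\theta(u)\,\eta\{(\ell+u)/w\}\,du\Big]^s\to\Big(\int\theta\Big)^s\int_J\eta^s.\tag{A.5}$$

To see this, let $\eta_w(x)$ be the bracketed integral with $\ell=\lfloor wx\rfloor$. Then

$$\Big|\eta_w(x)-\eta(x)\int\theta\Big|\le C\int_{|y|\le v+1}|\eta(x+y/w)-\eta(x)|\,dy.$$

By Minkowski's inequality and the continuity of translation, $\eta_w\to\eta\int\theta$ in $L^s$. The left side of (A.5) is the integral of $\eta_w^s$ over a set whose symmetric difference with $J$ has measure $O(1/w)$. This proves (A.5).

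The first limit in (5.5) follows from (A.4) and (A.5), with $s=2$, $\theta=\Psi$, $\eta=g^{(r)}$ and $w=p_k$. It is uniform in $k$ because $p_k\ge p\to\infty$. For the second, note that

$$s_\ell^2=\int\phi(u)^2\,h\{(\ell+u)/p\}\,du-b_\ell^2,\qquad\sum_\ell b_\ell^2\le\int g^2,$$

and apply (A.5) with $s=1$, $\theta=\phi^2$, $\eta=h$ and $w=p$. ∎
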